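\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\AM}{\mathbf{A}}\newcommand{\BM}{\mathbf{B}}\newcommand{\CM}{\mathbf{C}}
\newcommand{\EM}{\mathbf{E}}\newcommand{\IM}{\mathbf{I}}\newcommand{\PM}{\mathbf{P}}
\newcommand{\SM}{\mathbf{S}}\newcommand{\XM}{\mathbf{X}}
\newcommand{\nnz}{\operatorname{nnz}}\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dg}{\trianglerighteq}\newcommand{\ten}[1]{\langle #1\rangle}
\newcommand{\header}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\title{All Pairwise CoSimRanks in Almost Quadratic Time for Errors Down to $n^{-1/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{All Pairwise CoSimRanks in Almost Quadratic Time}
\institute{}
\maketitle

\begin{abstract}
CoSimRank scores two nodes of a graph by how often random walks started from them meet. On $n$ nodes, the random projection algorithm of Yang and Xiao estimates all pairwise CoSimRanks within absolute error $\epsilon$ in $O(n^2\epsilon^{-2}\log n\log\frac1\epsilon)$ time, and they ask whether the factor $\epsilon^{-2}$ can be removed. For a fixed damping factor, we show that it can whenever $\epsilon\ge n^{-\gamma}$ for a fixed $\gamma<1/2$: our randomized algorithm \texttt{HPCS} takes $O(n^2\log^2\frac1\epsilon)$ time. This is essentially the whole range in which their projection reduces the dimension. We also give a deterministic $n^{2+o(1)}$-time algorithm for $\epsilon=n^{-1/2}$, and a randomized $O(n^{2.184})$-time algorithm for $\epsilon=1/n$. Finally, we identify the obstacle at $n^{-1/2}$. Randomized time $n^{2+o(1)}$ is possible at some polynomially smaller error if and only if it is possible for sparse $0/1$ matrix products polynomially beyond the present Yuster--Zwick threshold. The algorithms use fast matrix multiplication and are of theoretical interest.
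\keywords{CoSimRank, approximate algorithm, rectangular matrix multiplication, fine-grained complexity.}
\end{abstract}

\section{Introduction}
Many graph mining tasks need a score that says how alike two nodes are. CoSimRank~\cite{rs} is one such score, introduced for synonym and lexicon extraction. SimRank~\cite{jw} counts only the first meeting of two random walks, whereas CoSimRank counts every meeting, with a discount for time. It is thus a sum of inner products of walk distributions.

An all pairwise query has $n^2$ answers, and the central question is how much accuracy can be had in about $n^2$ time. Iterative methods~\cite{rs,ym,yw} converge quickly, but multiply $n\times n$ matrices. The \texttt{RPCS} algorithm of Yang and Xiao~\cite{yx} projects the walk distributions to about $\epsilon^{-2}\log n$ dimensions. This helps only for $\epsilon>n^{-1/2}$, and near that value the running time is cubic. Their paper closes with the problem of reaching $O(n^2\log n\log\frac1\epsilon)$ time.

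We prove the following for every fixed damping factor.
\begin{enumerate}
\item For fixed $\gamma<1/2$ and all $\epsilon\ge n^{-\gamma}$, our algorithm \texttt{HPCS} (Hashed Projection-based CoSimRank) takes $O(n^2\log^2\frac1\epsilon)$ time (Theorem~\ref{thm:main}). This solves the problem of~\cite{yx} in that range. The bound extends to SimRank.
\item At $\epsilon=n^{-1/2}$, time $n^{2+o(1)}$ suffices even without randomness. With randomness, the exponent stays below the current matrix multiplication bound $9/4$ for all $\gamma<9/8$, and it is below $2.184$ at $\epsilon=1/n$ (Theorem~\ref{thm:trade}).
\item Almost quadratic time for some $\gamma>1/2$ is \emph{equivalent} to almost quadratic time for a polynomially larger class of exact sparse matrix products than is now known (Theorem~\ref{thm:equiv}).
\end{enumerate}
We do not settle the problem of~\cite{yx} for all $\epsilon$. By Lemma~\ref{lem:hard}, a positive answer at $\epsilon=n^{-2}$ would multiply arbitrary $0/1$ matrices in $O(n^2\log^2n)$ time.

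Section~\ref{sec:pre} defines the problem and Section~\ref{sec:rw} reviews earlier work. Section~\ref{sec:alg} presents \texttt{HPCS}. Section~\ref{sec:beyond} treats determinism, smaller errors and the equivalence. Section~\ref{sec:thin} builds the multiplication routine used by \texttt{HPCS}, and Section~\ref{sec:end} concludes.

\section{Preliminary}\label{sec:pre}
\subsection{Notations and Terminology}
Let $G$ be an unweighted directed graph with nodes $v_1,\dots,v_n$ and transition matrix $\PM$. Row $\PM[i]$ is uniform on the out-neighbors of $v_i$, and is zero if there are none. Hence every row of $\PM^\ell$ is nonnegative and sums to at most $1$. Table~\ref{tbl:not} collects the notation.

We work on a word RAM with $\Theta(\log n)$-bit words that can draw uniform random integers. We write $\log$ for the binary logarithm. Throughout, $n$ exceeds a suitable constant, $\epsilon\le1/2$, and the damping factor $c\in(0,1)$ is a fixed rational.

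\begin{table}[t]\centering
\caption{Notation.}\label{tbl:not}
\begin{tabular}{|c|l|}\hline
$\SM,\ \widehat\SM$ & Exact and estimated CoSimRank matrices.\\\hline
$t$ & Least positive integer with $c^{t+1}/(1-c)\le\epsilon/2$; $t=O(\log\frac1\epsilon)$.\\\hline
$\nnz(\AM)$ & Number of nonzero entries of $\AM$.\\\hline
$a\times b\times e$ product & Product of an $a\times b$ and a $b\times e$ matrix.\\\hline
$\omega(u)$ & Exponent of the $n\times n^u\times n$ product over $\mathbb{Q}$.\\\hline
\end{tabular}
\end{table}

\begin{lemma}[Yuster and Zwick~\cite{yz}]\label{lem:yz}
Let $\AM\BM$ be of size $n\times n$ and let $d\ge1$. After reading the input, $\AM\BM$ can be computed with one $n\times d\times n$ product and $O(n^2+\nnz(\AM)\nnz(\BM)/d)$ further time.
\end{lemma}
\begin{proof}
Use the dense product for the $d$ fullest rows of $\BM$. Every other row has at most $\nnz(\BM)/d$ nonzeros, so its terms can be enumerated.\qed
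\end{proof}

\subsection{Problem Definition}
\begin{definition}[\cite{rs,yx}]
The CoSimRank matrix is $\SM=\sum_{\ell\ge0}c^\ell\,\PM^\ell(\PM^\ell)^\top$. The $\epsilon$-approximate all pairwise CoSimRank query asks for $\widehat\SM$ with $|\widehat\SM[i,j]-\SM[i,j]|\le\epsilon$ for all $i,j$.
\end{definition}
We call this the \emph{$\epsilon$-query}. A randomized algorithm must answer it with probability at least $1-1/n$. The terms with $\ell>t$ contribute at most $\epsilon/2$ to any entry. We also use the following inequality, for vectors of $\ell_1$-norm at most $1$:
\begin{equation}\label{eq:ip}
|\ten{\mathbf a,\mathbf b}-\ten{\mathbf a',\mathbf b'}|\le\|\mathbf a-\mathbf a'\|_\infty+\|\mathbf b-\mathbf b'\|_\infty .
\end{equation}

\section{Related Work}\label{sec:rw}
\begin{table}[t]\centering
\caption{Worst-case time of the $\epsilon$-query. The constant $\gamma<1/2$ is fixed.}\label{tbl:alg}
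\begin{tabular}{|l|c|c|c|}\hline
\bf Method & \bf Error & \bf Randomized & \bf Time\\\hline
Power method~\cite{rs} & any & no & $O(n^3\log\frac1\epsilon)$\\\hline
\texttt{Co-Simmate}~\cite{ym} & any & no & $O(n^3\log\log\frac1\epsilon)$\\\hline
Power method with~\cite{oai} & $\epsilon\ge n^{-O(1)}$ & no & $n^{9/4+o(1)}$\\\hline
\texttt{RPCS}~\cite{yx} & any & yes & $O(n^2\epsilon^{-2}\log n\log\frac1\epsilon)$\\\hline
Theorem~\ref{thm:main} & $\epsilon\ge n^{-\gamma}$ & yes & $O(n^2\log^2\frac1\epsilon)$\\\hline
Theorem~\ref{thm:trade}(a) & $\epsilon\ge n^{-1/2}$ & no & $n^{2+o(1)}$\\\hline
Theorem~\ref{thm:trade}(b) & $\epsilon\ge1/n$ & yes & $O(n^{2.184})$\\\hline
\end{tabular}
\end{table}

\header{Similarity computation.} Table~\ref{tbl:alg} compares the bounds for CoSimRank. For SimRank, walk sampling goes back to Fogaras and R\'acz~\cite{fr}. The \texttt{SLING} index~\cite{tx} stores truncated walk distributions and then spends $O(1/\epsilon)$ time per pair.

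\header{Sketching.} We use two standard inner product estimators, Count-Min~\cite{cm} and CountSketch~\cite{ccf}. Pagh~\cite{pagh} applies hashing of this kind to matrix products.

\header{Rectangular products.} Building on Sch\"onhage~\cite{sch}, Coppersmith~\cite{cop} obtained the bound $O(n^2\log^2n)$ for the $n\times n^{0.172}\times n$ product. This construction is revisited in~\cite{avw,thin}. After the bound $\omega(1)\le9/4$ of OpenAI~\cite{oai}, Uzna\'nski~\cite{uz} showed
\begin{equation}\label{eq:uz}
\omega(u)=2\quad(0\le u\le\tfrac12),\qquad \omega(u)\le1+u+\tfrac1{4u}\quad(u\ge\tfrac12);
\end{equation}
see also~\cite{abz,li}. Section~\ref{sec:beyond} uses~\eqref{eq:uz} as a black box. Theorem~\ref{thm:main} cannot, since~\eqref{eq:uz} hides a factor $n^{o(1)}$. Section~\ref{sec:thin} therefore reworks the constructions of~\cite{oai,uz} so that they never discard an output, and then finishes in the manner of Coppersmith.

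\section{The \texttt{HPCS} Algorithm}\label{sec:alg}
Walk distributions are nonnegative and have mass at most $1$. Hashing their coordinates into $d$ buckets can only increase an inner product, and does so by at most $1/d$ in expectation. So slightly more than $1/\epsilon$ dimensions suffice. The next lemma, proved in Section~\ref{sec:thin}, makes the resulting product cheap.

\begin{lemma}\label{lem:thin}
Fix $0<k<1/2$. For $1\le d\le n^k$, an $n\times d\times n$ product of $O(\log n)$-bit integer matrices can be computed exactly in $O(n^2\log^2(2d))$ time.
\end{lemma}

\subsection{Main Algorithm}
Algorithm~\ref{alg} samples the walk distributions and rounds them to sparse integer matrices (Lines 1--3). All walk lengths are placed side by side, so a single product covers them. If the rows are very sparse, this product is computed exactly (Line 5). Otherwise it is estimated from a constant number of hashed projections (Lines 7--10). All dense products use Lemma~\ref{lem:thin}.

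\begin{algorithm}[t]
\caption{\texttt{HPCS}}\label{alg}
\KwIn{$G$, $c$, $\epsilon\ge n^{-\gamma}$, and a constant $k\in(\gamma,1/2)$.}
$q\gets\lceil16t/\epsilon\rceil$, \ $\Delta\gets tq$\;
Run $\lceil q^2\ln(4tn^3)\rceil$ walks of length $t$ from every node, and let $\XM_\ell[i,w]$ be the fraction of those from $v_i$ that are at $v_w$ after $\ell$ steps\;
$\AM[i,(\ell,w)]\gets\lfloor qc^\ell\XM_\ell[i,w]\rfloor$, \ $\BM[(\ell,w),j]\gets\lfloor q\XM_\ell[j,w]\rfloor$ for $1\le\ell\le t$\;
\eIf{$\Delta^2\le n^k$}{
$\CM\gets\AM\BM$, by Lemma~\ref{lem:yz} with $d=\Delta^2$\;
}{
\For{$b\gets1$ \KwTo $\lceil8/(k-\gamma)\rceil$}{
Hash the indices $(\ell,w)$ independently into $d=\lfloor n^k\rfloor$ buckets\;
Add up the columns of $\AM$ and the rows of $\BM$ in each bucket, and let $\CM_b$ be the product of the two results\;}
$\CM\gets$ entrywise minimum of the $\CM_b$\;
}
\Return $\widehat\SM=\IM+\CM/q^2$\;
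\end{algorithm}

\subsection{Analysis}
\begin{theorem}\label{thm:main}
Fix $c\in(0,1)$ and $0<\gamma<1/2$. For $n^{-\gamma}\le\epsilon\le1/2$, Algorithm~\ref{alg} answers the $\epsilon$-query with probability at least $1-1/n$ in time $O(n^2\log^2\frac1\epsilon)$. In particular, the time is $O(n^2\log n\log\frac1\epsilon)$.
\end{theorem}
\begin{proof}
\emph{Accuracy.} By Hoeffding's inequality and a union bound over $tn^2$ entries, with probability at least $1-\frac1{2n}$ every $\XM_\ell$ is within $1/q$ of $\PM^\ell$ entrywise. By~\eqref{eq:ip}, sampling and rounding each change a term of the series by at most $2/q$. So $\IM+\AM\BM/q^2$ is within $\epsilon/2+4t/q\le3\epsilon/4$ of $\SM$. This settles the first branch.

Rows of $\AM$ and columns of $\BM$ sum to at most $\Delta$. In the second branch, each entry of $(\CM_b-\AM\BM)/q^2$ is therefore nonnegative with mean at most $t^2/d$. It exceeds $\epsilon/4$ with probability at most $4t^2/(\epsilon d)\le n^{-(k-\gamma)/2}$. The minimum over $b$ exceeds $\epsilon/4$ with probability at most $n^{-4}$, and a union bound over all pairs finishes the argument.

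\emph{Time.} With sparse storage, Lines 1--3 take $n^{1+2\gamma}\log^{O(1)}n=o(n^2)$ time after $G$ is read. As $\nnz(\AM),\nnz(\BM)\le n\Delta$, the first branch takes $O(n^2\log^2\Delta)$ time. The second takes $O(n^2\log^2n)$ time, and it is entered only if $\log n=O(\log\Delta)$. Finally, $\log\Delta=O(\log\frac1\epsilon)$.\qed
\end{proof}

\header{Remark.} The same bound holds for SimRank. With $\PM$ taken on the reversed graph, the SimRank matrix is $\sum_\ell c^\ell\PM^\ell\mathbf\Lambda(\PM^\ell)^\top$~\cite{tx}. Here $\mathbf\Lambda$ is diagonal, $\mathbf\Lambda[w,w]=1-\Ex[c^\tau]$, and $\tau\ge1$ is the first meeting time of two independent walks from $v_w$. Sampling pairs of walks as in Line 2 estimates $\mathbf\Lambda$ within $O(\epsilon)$, which perturbs the sum by $O(\epsilon)$. Insert these estimates in $\AM$ before rounding, set the diagonal of the output to $1$, and rescale $\epsilon$.

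\section{Determinism and Smaller Errors}\label{sec:beyond}
Let $\mathrm{SP}(n,M)$ be the time needed to multiply two $n\times n$ $0/1$ matrices exactly over the integers when $\nnz(\AM)\nnz(\BM)\le M$. Bounded-error randomization is allowed. Lemma~\ref{lem:yz} gives
\begin{equation}\label{eq:sp}
\mathrm{SP}(n,M)\le n^{\omega(u)+o(1)}+O(M/n^u).
\end{equation}
By~\eqref{eq:uz}, this is almost quadratic up to the \emph{Yuster--Zwick threshold} $M=n^{5/2}$.

\subsection{Algorithms}
\begin{theorem}\label{thm:trade}
Fix $c\in(0,1)$ and $\gamma>0$, and let $\epsilon=n^{-\gamma}$.
\begin{enumerate}
\item[(a)] If $\gamma\le1$, the $\epsilon$-query takes deterministic time $n^{\omega(\gamma)+o(1)}$.
\item[(b)] For every fixed $u\in[0,1]$, it takes randomized time
\[
n^{\omega(u)+o(1)}+n^{o(1)}\,\mathrm{SP}\bigl(n,n^{2+2\gamma-u+o(1)}\bigr)\ \le\ n^{\max\{\omega(u),\,2+2\gamma-2u\}+o(1)}.
\]
\end{enumerate}
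\end{theorem}
For $\gamma=1$, the choice $u=(3+\sqrt6)/6$ in (b) gives the exponent $3-\sqrt6/3<2.184$. For $\gamma<9/8$, any $u<1$ close enough to $1$ gives an exponent below $9/4$.

\begin{proof}
\emph{Step 1: reduction to one kind of product.} Call $(\AM,\BM)$ \emph{admissible} if both are $n\times n$ with entries in $[0,1]$, each row of $\AM$ sums to at most $1$, and all of $\BM$ sums to at most $n$. Put $\eta=\epsilon/(10t^2)$, and suppose admissible products can be estimated within $\eta$ entrywise.

Let $\XM_0=\IM$. To get $\XM_\ell$, estimate $\PM\XM_{\ell-1}$, subtract $\eta$, and replace negative entries by $0$. By induction, $0\le\XM_\ell\le\PM^\ell$ and the gap is at most $2\ell\eta$ entrywise. Hence $(\PM,\XM_\ell)$ and $(\XM_\ell,\XM_\ell^\top)$ are admissible. By~\eqref{eq:ip}, estimating each $\XM_\ell\XM_\ell^\top$ gives $\SM$ within $\epsilon/2+\sum_{\ell=1}^t(4\ell+1)\eta\le\epsilon$.

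It remains to estimate one admissible product. Round its entries down to $J=O(\log n)$ binary places, so that the product changes by at most $\eta/2$.

\emph{Step 2: column classes.} Let $U=n^u$, with $u=\gamma$ in case (a). For $s=1,2,4,\dots$, class $s$ consists of the columns of $\BM$ with sum in $(s/2,s]$. Class $1$ also takes all lighter columns. There are $O(\log n)$ classes, and class $s$ has at most $2n/s$ columns.

If $sU\ge n$, treat the class exactly by an $n\times n\times2U$ product. Otherwise we will use products of shape $n\times sU\times n/s$, up to factors $n^{o(1)}$. Writing $s=(n/U)^\theta$, the exponent vector of this shape is $(1-\theta)(1,u,1)+\theta(1,1,u)$. The matrix multiplication exponent is convex and symmetric in the shape~\cite{lr}. So every such product takes $n^{\omega(u)+o(1)}$ time; rounding $\theta$ to a fine grid makes this uniform in $s$. We now fix a class with $sU<n$.

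\emph{Step 3: proof of (a).} For a map $h$ from inner indices to $b$-bit strings, let
\[
\CM_h[i,j]=\sum_{h(w)=h(w')}\AM[i,w]\,\BM[w',j],\qquad \EM_h=\CM_h-\AM\BM\ge0 .
\]
Computing $\CM_h$ is a product with inner dimension $2^b$. For $b=0$, all entries of $\EM_h$ are at most $s$.

Small-bias sets~\cite{nn} give an explicit family $\mathcal F$ of $\log^{O(1)}n$ Boolean functions on the inner indices, such that two distinct indices agree on at most a fraction $\rho=\frac12(1+\frac1{\log n})\le\frac34$ of them. Appending a uniform $f\in\mathcal F$ to $h$ gives, entrywise,
\begin{equation}\label{eq:cert}
\Ex_f\,\EM_{(h,f)}\le\rho\,\EM_h,\qquad\text{so}\qquad
\tfrac14\EM_h\le\CM_h-\Ex_f\,\CM_{(h,f)}\le\EM_h .
\end{equation}
The middle quantity can be computed without knowing $\AM\BM$. We \emph{accept} $\CM_h[i,j]$ when that quantity is at most $\eta/8$. An accepted value has error at most $\eta/2$, and every value with error at most $\eta/8$ is accepted.

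Let $Q$ be the set of pairs that have no accepted value yet. Build a new $h$ bit by bit, each time choosing the $f$ that minimizes the sum of $\CM_{(h,f)}$ over $Q$. This also minimizes the sum of $\EM_{(h,f)}$ over $Q$. By~\eqref{eq:cert}, the mean of $\EM_h$ over $Q$ is at most $s\rho^b$ after $b$ bits. Since $\log(s/\eta)=O(\log n)$, this drops to $\eta/16$ with $2^b=O(s/\eta)=sUn^{o(1)}$. At least half of $Q$ is then accepted. After $O(\log n)$ rounds $Q$ is empty, and only $\log^{O(1)}n$ products have been used.

\emph{Step 4: proof of (b).} Write $\AM=\sum_{a=0}^J2^{-a}\AM_a$ and $\BM=\sum_{b=0}^J2^{-b}\BM_b$ with $0/1$ matrices. A row of $\AM_a$ has at most $2^a$ ones. A column of $\BM_b$ in class $s$ has at most $s2^b$ ones, and $\nnz(\BM_b)\le n2^b$. It suffices to estimate each $2^{-a-b}\AM_a\BM_b$ within $\eta'=\eta/(2(J+1)^2)$.

CountSketch~\cite{ccf} hashes coordinates into $d$ buckets with random signs. Its estimate of $\ten{\mathbf a,\mathbf b}$ is unbiased, with variance at most $2\|\mathbf a\|_2^2\|\mathbf b\|_2^2/d$. With $d=\lceil sU\rceil$, each entry of $2^{-a-b}\AM_a\BM_b$ is thus estimated with variance at most $2^{1-a-b}/U$.

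If $2^{a+b}\ge8/(U\eta'^2)$, the error exceeds $\eta'$ with probability at most $1/4$, and we take the median of $O(\log n)$ trials. Otherwise
\[
\nnz(\AM_a)\nnz(\BM_b)\le n^22^{a+b}<8n^2/(U\eta'^2)=n^{2+2\gamma-u+o(1)},
\]
and we compute $\AM_a\BM_b$ as an exact sparse product, again with $O(\log n)$ repetitions. This proves the first bound, and~\eqref{eq:sp} gives the second.\qed
\end{proof}

\subsection{Equivalence with Sparse Products}
\begin{lemma}\label{lem:hard}
Fix $c\in(0,1)$ and $0<\gamma\le2$. A product of $n\times n$ $0/1$ matrices with $\nnz(\AM)\nnz(\BM)\le n^{2+\gamma}$ reduces in $O(n^2)$ time to one $N^{-\gamma}$-query on $N=\Theta(n)$ nodes.
\end{lemma}
\begin{proof}
Fix $K\ge1$ with $K^2>2(1-c)/c$. If either matrix has fewer than $Kn$ ones, multiply directly. Otherwise let $d_A=\lfloor\nnz(\AM)/(Kn)\rfloor$ and $d_B=\lfloor\nnz(\BM)/(Kn)\rfloor$. Cut the row supports of $\AM$ into $O(n)$ pieces of size at most $d_A$, and the column supports of $\BM$ into $O(n)$ pieces of size at most $d_B$.

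Create a node for each inner index and each piece, and link each piece to its elements. Raise the out-degrees of the pieces to exactly $d_A$ and $d_B$, using two disjoint pools of padding nodes. Give each index node and padding node a self-loop as its only out-edge. For a row piece $I$ and a column piece $I'$,
\[
\SM[I,I']=\frac c{1-c}\cdot\frac{|I\cap I'|}{d_Ad_B}.
\]
Since $d_Ad_B\le n^\gamma/K^2$ and $N\ge n$, the possible values are more than $2N^{-\gamma}$ apart. Rounding recovers each $|I\cap I'|$, and summing over pieces gives $\AM\BM$.\qed
\end{proof}

\begin{theorem}\label{thm:equiv}
Fix $c\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $\delta>0$, the $n^{-1/2-\delta}$-query takes randomized time $n^{2+o(1)}$.
\item[(ii)] For some $\delta>0$, $\mathrm{SP}(n,n^{5/2+\delta})\le n^{2+o(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:hard} shows that (i) implies (ii). Conversely, apply Theorem~\ref{thm:trade}(b) with $u=1/2$ and $\gamma=1/2+\delta/3$. Then $\omega(u)=2$ and $2+2\gamma-u<5/2+\delta$.\qed
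\end{proof}

\section{Multiplying the Projected Matrices}\label{sec:thin}
This section proves Lemma~\ref{lem:thin}. We look for one fixed identity that computes a batch of matrix products with \emph{exactly} one multiplication per output. Its tensor powers then have the same property. Fix $\kappa=k/2<1/4$.

\subsection{Lossless Degenerations}
A \emph{tensor} $T$ is a trilinear form over $\mathbb Q$ in variables $x,y,z$. The coefficient of a $z$-variable is an \emph{output}, and $z(T)$ is the number of outputs. We call $T$ \emph{full} if its outputs are linearly independent. We write $pT$ for the direct sum of $p$ copies of $T$, $\ten r$ for $r$ independent scalar products, and $\ten{a,b,e}$ for the $a\times b\times e$ product.

A \emph{degeneration} $S\dg T$ is a linear substitution in each group of variables, with coefficients in $\mathbb Q[\lambda,\lambda^{-1}]$, that turns $S$ into $T+O(\lambda)$. Degeneration is transitive and respects $\oplus$ and $\otimes$. It does not increase the number of essential variables in any group~\cite{bcs}. Write $S\to T$ if, for some $p$,
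\[
pS\dg T\quad\text{and}\quad z(T)=p\,z(S).
\]
This relation is also transitive and respects $\otimes$. For polynomial multiplication $C(a,b)=\sum_{0\le i<a,\,0\le j<b}x_iy_jz_{i+j}$, interpolation gives $\ten1\to C(a,b)$.

We call $T=\sum_hT_h$ an \emph{$x$-sum} if the $T_h$ have disjoint $y$-variables and disjoint $z$-variables. We define $y$-sums and $z$-sums likewise. In a direct sum, $x$-sum or $y$-sum, $T_h$ has \emph{weight} $\pi_h=z(T_h)/z(T)$. In a $z$-sum, every $T_h$ is required to be full on the common $z$-variables.

For $v\in\mathbb Z_{\ge0}^3$, the \emph{box} $[v]$ is $\ten{2^{v_1},2^{v_2},2^{v_3}}$. Its \emph{gain} is $g([v])=v_2-\kappa(v_1+v_3)$. The gain of a direct sum of boxes is the weighted mean of their gains. For full $T$, define the \emph{value}
\[
\phi(T)=\sup\{g(D)-g(K):\ T\otimes K\to D,\ K\text{ a box},\ D\text{ a direct sum of boxes}\}.
\]
It may be $+\infty$. Clearly $\phi(\ten1)\ge0$.

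\begin{lemma}\label{lem:basic}
The following hold for full tensors.
\begin{enumerate}
\item[(a)] If $S\to T$, then $\phi(S)\ge\phi(T)$. Also $\phi(S\otimes T)\ge\phi(S)+\phi(T)$, and $\phi(T\otimes K)=\phi(T)+g(K)$ for a box $K$. Exchanging $x$ and $y$ preserves $\phi$.
\item[(b)] $\phi(\bigoplus_hT_h)\ge\sum_h\pi_h\phi(T_h)$.
\item[(c)] An $x$-sum or $y$-sum of $M$ tensors has value at least $\sum_h\pi_h\phi(T_h)-\lceil\log M\rceil$.
\item[(d)] If $T$ has $a$ $x$-variables and $b$ $y$-variables, then $\phi(T)\ge-\lceil\log a\rceil-\lceil\log b\rceil$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the definition, because gains add under $\otimes$.

For (b), suppose $T_h\otimes K_h\to D_h$ for each $h$. Tensor each relation with all the other boxes $K_{h'}$, pass to a common number $p$ of copies, and take the direct sum.

For (c), tensor an $x$-sum with $\ten{1,2^{\lceil\log M\rceil},1}$, and keep the $y$-variables of $T_h$ only at inner index $h$. This leaves $\bigoplus_hT_h$, so (a) and (b) apply. The case of a $y$-sum is symmetric.

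For (d), change the basis of the outputs so that their lexicographically first monomials $x_iy_j$ are distinct. Scale $x_i$ by $\lambda^{ib}$ and $y_j$ by $\lambda^j$. Then \emph{normalize}, that is, scale each output so that its lowest power of $\lambda$ is $\lambda^0$. Only the first monomials survive. They form an $x$-sum, indexed by $j$, of $y$-sums of copies of $\ten1$. Apply (c) twice.\qed
\end{proof}

\subsection{Separating Shared Variables}
The next lemma uses the quadratic scaling of~\cite{oai}, in the polynomial form of~\cite{abz,li}. Those versions drop some outputs, and we must keep all of them.

\begin{lemma}\label{lem:sep}
Let $T_0,\dots,T_{M-1}$ be full, and let $T=\sum_hT_h$. With absolute constants,
\begin{align*}
\phi(T)&\ge\textstyle\sum_h\pi_h\phi(T_h)-\kappa\log M-O(\log\log4M)&&\text{for an $x$-sum,}\\
\phi(T)&\ge\textstyle\min_h\phi(T_h)+\log M-O(\log\log4M)&&\text{for a $z$-sum.}
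\end{align*}
\end{lemma}
\begin{proof}
Assume $M\ge2$.

\emph{The $x$-sum.} Let $N-2$ be the least power of two that is at least $M\log M$. We have $T\to T\otimes C(M,N)$. For each $h$, $0\le i<M$ and $0\le j<N$, the latter contains a copy of $T_h$ on $x$-block $i$, $y$-block $(h,j)$ and $z$-block $(h,w)$, where $w=i+j$.

Scale these $x$- and $y$-blocks by $\lambda^{i^2}$ and $\lambda^{2hj}$, and normalize. Since $i^2+2hj=(i-h)^2+2hw-h^2$, each $z$-block keeps exactly one copy, the one whose $i$ is nearest to $h$. The surviving copies are
\[
\{i=h,\ 0<j<N-1\},\qquad\{i\le h,\ j=0\},\qquad\{i\ge h,\ j=N-1\}.
\]
The first set forms $\bigoplus_hT_h\otimes\ten{1,1,N-2}$. The other two form a tensor $R$ with $M+1$ copies of each $T_h$. It is an $x$-sum of $2M$ tensors, each a $y$-sum of at most $M$ copies. So $\phi(R)\ge\sum_h\pi_h\phi(T_h)-O(\log M)$ by Lemma~\ref{lem:basic}(c).

The whole result is an $x$-sum of these two parts, and $R$ has weight $\frac{M+1}{M+N-1}=O(1/\log M)$. Lemma~\ref{lem:basic} now gives $\phi(T)\ge\sum_h\pi_h\phi(T_h)-\kappa\log(N-2)-O(1)$.

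\emph{The $z$-sum.} Let $N$ be the largest power of two that is at most $M/\log M$. In $T\otimes C(M+N-1,N)$, keep the $x$-variables of $T_h$ only at indices $h+i$ with $0\le i<N$. Write the $y$-index as $N-1-j$. After a shift, copy $(h,i,j)$ uses $z$-block $w=h+i-j$, and all $M+2N-2$ blocks occur.

Scale its $x$-block by $\lambda^{-2hi-h^2}$ and its $y$-block by $\lambda^{2hj}$. The total exponent is $(h-w)^2-w^2$. After normalizing, block $w$ keeps exactly the copies whose $h$ is nearest to $w$. The result is a direct sum over $h$. For $0<h<M-1$, the summand is $T_h\otimes\ten{1,N,1}$. Each end summand is $T_h\otimes E$, where $E$ is full and has $N$ variables in each group. The ends have weight $O(1/\log M)$, and $\phi(E)\ge-2\log N$ by Lemma~\ref{lem:basic}(d). Hence $\phi(T)\ge\min_h\phi(T_h)+\log N-O(1)$.\qed
\end{proof}

By Fekete's lemma, $W(T)=\lim_L\phi(T^{\otimes L})/L$ exists in $(-\infty,+\infty]$. It inherits Lemma~\ref{lem:basic}(a). Put $\Phi(T)=z(T)\,(W(T)+\kappa\log z(T))$.

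\begin{lemma}\label{lem:super}
For an $x$-sum or $y$-sum of full tensors, $\Phi(T)\ge\sum_h\Phi(T_h)$. For a $z$-sum, $2^{W(T)}\ge\sum_h2^{W(T_h)}$.
\end{lemma}
\begin{proof}
Fix reals $w_h<W(T_h)$. The power $T^{\otimes L}$ is a sum of the same kind, indexed by words of length $L$. A word with letter counts $(L_h)$ gives a summand of value at least $\sum_hL_hw_h-O(1)$. Group the words into $L^{O(1)}$ classes by their counts.

For an $x$-sum, separate the classes by Lemma~\ref{lem:basic}(c) and apply Lemma~\ref{lem:sep} inside each. The size of a class is at most the reciprocal of the weight of any of its words. So the weighted mean of its logarithm is at most $LH(\pi)$, where $H$ is entropy. Thus
\[
\phi(T^{\otimes L})\ge L\textstyle\sum_h\pi_hw_h-\kappa LH(\pi)-O(\log L).
\]
Now take limits and use $H(\pi)=\log z(T)-\sum_h\pi_h\log z(T_h)$. The case of a $y$-sum is symmetric.

For a $z$-sum, the multinomial theorem gives a class of some size $M$ with $M2^{\sum_hL_hw_h}\ge(\sum_h2^{w_h})^L/L^{O(1)}$. Set the $x$-variables of the other classes to zero. No output is lost, since every summand is full. Apply Lemma~\ref{lem:sep} and take limits.\qed
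\end{proof}

\subsection{A Scalar Product Has Positive Value}
Let $C'(a,b)$ be $C(a,b)$ with $y$ and $z$ exchanged, so that $z(C'(a,b))=b$.

\begin{lemma}[{\cite{oai}; see \cite[Lemma 2.1]{uz}}]\label{lem:poly}
Let $a,b\ge1$. Up to isomorphism of each summand:
\begin{enumerate}
\item[(a)] for $b\ge2$, $C(a,b)\otimes\ten{1,1,2}$ degenerates to an $x$-sum of $C(a,b-1)$ and $C(a,b+1)$;
\item[(b)] $C(a,3b+a-1)$ degenerates to an $x$-sum of $C(a,b)$, $C(a,b)$ and $C'(a,b)$.
\end{enumerate}
\end{lemma}
Both degenerations preserve the number of variables in all three groups. They are therefore instances of $\to$ under every permutation of the groups. The slope argument in the next proof is adapted from~\cite[Lemma 5.1]{uz}.

\begin{lemma}\label{lem:pos}
$\phi(\ten1)>0$.
\end{lemma}
\begin{proof}
Suppose not. Then $W(\ten1)=0$, and so $W(C(a,b))\le0$ for all $a,b$.

\emph{Sharing $x$.} Fix $a$, and let $F(b)=\Phi(C(a,b))$, $F'(b)=\Phi(C'(a,b))$ and $b^*=3b+a-1$. Lemmas~\ref{lem:super} and~\ref{lem:poly}(b) give
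\begin{equation}\label{eq:trip}
F(b^*)\ge2F(b)+F'(b),\qquad F'(b^*)\ge2F'(b)+F(b).
\end{equation}
Since $F$ is finite, so is $F'$. Both are concave by Lemma~\ref{lem:poly}(a), because $\Phi(T\otimes\ten{1,1,2})=2\Phi(T)$.

As $2b^*+a-1=3(2b+a-1)$, the ratio $(F(b)+F'(b))/(2b+a-1)$ does not decrease under $b\mapsto b^*$. So the limiting slopes of $F$ and $F'$ are finite. Dividing~\eqref{eq:trip} by $b$ and letting $b\to\infty$ shows that they have a common value $\sigma_a$. The ratio is then at most $\sigma_a$.

Put $f(b)=F(b)-\sigma_a(a+b-1)$ and $f'(b)=F'(b)-\sigma_ab$. These functions are nondecreasing by concavity, and $f+f'\le0$. For $s\ge a$, the sum $f(s-a+1)+f'(s)$ is thus nonpositive and nondecreasing in $s$. Consequently
\begin{align*}
R(a,s)&:=W(C(a,s-a+1))+W(C'(a,s))+2\kappa\log s\\
&\phantom{:}=2\sigma_a+\bigl(f(s-a+1)+f'(s)\bigr)/s
\end{align*}
is nondecreasing in $s$ and at most $2\sigma_a$.

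The tensor $C(a,1)$ is a $y$-sum of copies of $\ten1$, so $F(1)\ge0$. For every integer $j\ge1$, concavity gives $\sigma_a\le F(ja+1)/(ja)$. Hence
\begin{equation}\label{eq:up}
R(a,2a)\le2\kappa\,(1+1/j)\log((j+1)a).
\end{equation}

\emph{Sharing $z$.} Fix $s$ and let $\Gamma(a)=2^{W(C'(a,s))}$. The tensor $C'(a,s)$ is $C(s,a)$ with its groups renamed $z,x,y$. With this naming, Lemmas~\ref{lem:super} and~\ref{lem:poly} show that $\Gamma$ is concave and that $\Gamma(3a+s-1)\ge3\Gamma(a)$. Here we used $g(\ten{1,2,1})=1$ and the symmetry of $W$ in $x$ and $y$. As before, the limiting slope of $\Gamma$ is at least $2\Gamma(a)/(2a+s-1)$. By concavity,
\[
\Gamma(a+1)/\Gamma(a)\ge(2a+s+1)/(2a+s-1).
\]

\emph{Combining the two.} Since $W(C(a,a-1))=W(C(a-1,a))$, for $a\ge2$ we obtain
\[
R(a,2a)\ge R(a,2a-2)\ge R(a-1,2a-2)+\log\frac{4a-3}{4a-5}.
\]
The last term is at least $\frac12\log\frac{4a-1}{4a-5}$. Telescoping gives $R(a,2a)\ge\frac12\log a-O(1)$. Choose $j$ with $\kappa(1+1/j)<1/4$. Then~\eqref{eq:up} fails for large $a$.\qed
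\end{proof}

\subsection{From the Value to an Algorithm}
We next remove the borrowed box $K$ and the copies $p$ that the definition of $\phi$ allows.

\begin{lemma}\label{lem:id}
There are an integer $r$ and a direct sum of boxes $D$ such that $\ten r\dg D$, $z(D)=r$, and the weighted mean of $v_2$ over $D$ exceeds $\kappa\log r$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:pos} gives a degeneration $p[u]\dg\bigoplus_h[u+\xi^{(h)}]$ that preserves the number of outputs and increases the gain. Let $\xi$ equal $\xi^{(h)}$ with probability $\pi_h$, and let $\mu=\Ex\,\xi$. Then $\mu_2>\kappa(\mu_1+\mu_3)$. Counting $x$-variables gives $\Ex\,2^{\xi_2-\xi_3}\le1$, so $\mu_3\ge\mu_2$ by Jensen's inequality. Likewise $\mu_1\ge\mu_2$. As $2\kappa<1$, all coordinates of $\mu$ are positive. Fix $\eta>0$ with $\mu_2>\kappa(\mu_1+\mu_3+\eta)$.

Sch\"onhage's identity~\cite{sch} states that $\ten{17}\dg\ten{4,1,4}\oplus\ten{1,9,1}$. Hence $\ten{17}\dg[2,0,2]\oplus[0,3,0]$, which has $17$ outputs. For large $J$, let $j=\lceil J^{3/4}\rceil$, and take $2^{\lceil(\mu_1+\mu_3+\eta)J\rceil}$ copies of the $j$-th tensor power. This is a degeneration of some $\ten r$ with $r$ outputs, where $\log r=(\mu_1+\mu_3+\eta)J+o(J)$. Declare all its boxes active.

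Now run $J$ rounds. In each round, for each shape $v\ge u$, split the active boxes $[v]$ into groups of $p$, and replace each group by $\bigoplus_h[v+\xi^{(h)}]$. Retire the fewer than $p$ leftover boxes of that shape. Also retire all boxes with $v\not\ge u$. The active and retired boxes together always form a degeneration of $\ten r$ with $r$ outputs.

Let $v^0$ be the shape of an initial box drawn by weight. It is a sum of $j$ independent vectors, each with mean $(32,3,32)/17$. Let $v^i$ be $v^0$ plus $i$ independent copies of $\xi$. By induction, the active boxes $[v]$ have total weight at most $\Pr[v^i=v]$ after $i$ rounds.

Call $v$ \emph{typical} at time $i$ if $\|v-\Ex\,v^i\|_\infty\le J^{2/3}$. By Hoeffding's inequality, the atypical active boxes have weight $e^{-\Omega(J^{1/3})}$. There are $O(J^2)$ typical shapes. Each satisfies $v\ge u$, and one box of such a shape has weight $2^{v_1+v_3}/r\le2^{-\eta J+o(J)}$. The total weight retired in all rounds is therefore $o(1)$.

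At the end, weight $1-o(1)$ lies on typical boxes, and these have $v_2\ge\mu_2J$. All other boxes have $v_2\ge0$. So the mean of $v_2$ is at least $(1-o(1))\mu_2J$, which exceeds $\kappa\log r$ for large $J$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:thin}]
Tensor the identity of Lemma~\ref{lem:id} with its mirror image under $x\leftrightarrow y$, and call the result $\ten r\dg D$ again. Let $s=\frac12\log r$. The weighted means now satisfy $\Ex\,v_1=\Ex\,v_3\le s$ and $\beta:=\Ex\,v_2>ks$. Fix $\eta>0$ with $\beta-\eta\ge k(s+\eta)$. For a large constant $L_0$, put
\[
L=\max\{L_0,\lceil(\log d)/(\beta-\eta)\rceil\},\qquad N=2^{\lceil(s+\eta)L\rceil}.
\]
Then $r^L\le N^2$ and $N=O(d^{1/k})=O(n)$.

\emph{Covering the output.} Call a box of $D^{\otimes L}$ \emph{good} if $2^{v_1},2^{v_3}\le N$ and $2^{v_2}\ge d$. With zero padding, it can compute any $2^{v_1}\times2^{v_3}$ block of the desired product. By the law of large numbers, good boxes have weight at least $1/2$. So $\lceil6N^2/r^L\rceil$ copies of $D^{\otimes L}$ supply blocks of total area at least $3N^2$.

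For each height, place the blocks of that height into strips of width $N$, in order of decreasing width. The widths are powers of two, so at most one strip per height is incomplete. The incomplete strips have total area less than $2N^2$. The complete strips can therefore be stacked to cover an $N\times N$ square. Hence $O(n^2/r^L)$ copies of $D^{\otimes L}$ cover the whole output.

\emph{Evaluating one copy.} The tensor $D$ has at most $r$ variables in each group. Clearing denominators gives fixed matrices $\mathbf M_1,\mathbf M_2,\mathbf M_3$ over $\mathbb Z[\lambda]$, of size at most $r\times r$, and integers $b\ne0$ and $e\ge0$ such that
\[
\mathbf M_3(\mathbf M_1x\circ\mathbf M_2y)=b\lambda^eD(x,y)+O(\lambda^{e+1}).
\]
Here $\circ$ is the entrywise product and $D(x,y)$ is the vector of outputs. With the $L$-th Kronecker powers of the three matrices, the coefficient of $\lambda^{eL}$ is $b^LD^{\otimes L}(x,y)$.

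Apply each Kronecker power one factor at a time. This takes $O(Lr^L)$ additions and multiplications by fixed polynomials, each on operands of degree $O(L)$. Each of the $r^L$ entrywise products takes $O(L^2)$ operations. All coefficients have $O(L+\log n)=O(\log n)$ bits, and locating a variable takes $O(L)$ time. One copy thus costs $O(L^2r^L)$, and the total is $O(n^2L^2)=O(n^2\log^2(2d))$.\qed
\end{proof}

\section{Conclusion}\label{sec:end}
For a fixed damping factor and fixed $\gamma<1/2$, all pairwise CoSimRanks can be estimated within any $\epsilon\ge n^{-\gamma}$ in $O(\log^2\frac1\epsilon)$ time per pair, with high probability. Almost quadratic time extends to $\epsilon=n^{-1/2}$, even deterministically. Passing that point by a polynomial factor is equivalent to passing the Yuster--Zwick threshold, and remains open. The hidden constants are far too large for practical use, and we report no experiments. Finding small identities of the kind in Lemma~\ref{lem:id} would be a first step towards an implementation.

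\end{document}
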